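\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\phibf}{\bm\phi}
\newcommand{\mubf}{\bm\mu}

\begin{document}

\title{How little does it take to bound selection bias?\\
Information usage via $\log x\le x-1$.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate that is chosen by looking at the data tends to be biased. Russo and Zou proved that for $\sigma$-sub-Gaussian estimates the bias is at most $\sigma\sqrt{2I}$, where $I$ is the mutual information between the choice and the estimates. We prove this theorem, with the same hypotheses and constant, by one application of $\log x\le x-1$ to the terms of the sum that defines $I$. The proof uses no variational formula, data processing inequality, decoupled distribution or Jensen's inequality. The same computation gives their bounds on absolute and squared error. We also give a short proof of their matching lower bound for the largest of several Gaussians. It needs no concentration of measure, and it shows that the root mean squared error equals $\sqrt{2I}$ up to an additive constant for every vector of means.
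\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{nalysts} usually compute many more statistics than they report. When one dataset both produces the statistics and decides which is reported, the reported value carries the noise that made it attractive. Russo and Zou \cite{RZ} showed that a single quantity controls this effect for every selection rule: the mutual information between the selection and the statistics, which they call \emph{information usage}. Two rules from their paper are useful to keep in mind.

{\bf Example 1.} \emph{Carol measures the effects of $m$ treatments, with independent standard normal errors, and reports the largest measurement.}

{\bf Example 2.} \emph{Dave has the same measurements. He shortlists the $m_0$ largest and draws lots to decide which to report.}

This paper asks how much theory is needed to bound the bias of such rules. Existing proofs compare the actual experiment with one in which the selection is independent of the data, and transfer an exponential moment from the second to the first. We stay within the actual experiment. Information usage is the expectation of a finite sum of logarithms, and replacing each logarithm by a tangent line already gives the theorem.

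Section~\ref{sec:model} fixes notation, and Section~\ref{sec:related} describes the known proofs and what we borrow from them. Section~\ref{sec:bounds} states the main theorem of \cite{RZ} and its two companions, and explains the arguments. The complete proof of the main theorem is the first paragraph of Appendix~\ref{app:upper}.

\section{A Model of Selection}\label{sec:model}
We use the model of \cite{RZ}. The candidate estimates form a random vector $\phibf=(\phi_1,\dots,\phi_m)$ with mean $\mubf$, and the analyst reports $\phi_T$ for a random index $T\in\{1,\dots,m\}$. The joint law of $(\phibf,T)$ is arbitrary. We call $Y$ $\sigma$-sub-Gaussian if $\E[e^{\lambda Y}]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$; such a variable has finite moments of all orders. Logarithms are natural.

{\bf Information usage.} Write
\[
p_i=\Prob(T=i),\qquad w_i=\Prob(T=i\mid\phibf)
\]
for the chance that $i$ is selected, before and after the estimates are seen. Thus $\E[w_i]=p_i$. All sums run over the indices with $p_i>0$, and $w\log(q/w)$ and $w\log(w/q)$ mean $0$ when $w=0$. By definition, the mutual information $H(T)-H(T\mid\phibf)$ is
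\begin{equation}\label{eq:I}
I(T;\phibf)=\E\sum_i w_i\log\frac{w_i}{p_i}.
\end{equation}
Each summand is bounded.

{\bf Selection bias.} The bias is $\E[\phi_T-\mu_T]$. It is an average with the same weights, since conditioning on $\phibf$ gives
\begin{equation}\label{eq:avg}
\E[g_T(\phibf)]=\E\sum_i w_i\,g_i(\phibf)
\end{equation}
whenever the $g_i(\phibf)$ are integrable.

\section{Related Work}\label{sec:related}
The original proof \cite{RZ} writes $I(T;\phibf)$ as an average of divergences. It reduces each to one coordinate by data processing, applies the Donsker--Varadhan formula, optimizes a parameter, and recombines the terms by Jensen's inequality. Jiao, Han and Weissman \cite{JHW} extend this route to other tails and relate it to the transportation lemma \cite[Lemma 4.18]{BLM}. Xu and Raginsky \cite{XR} shorten it by applying the Donsker--Varadhan formula once, to the joint law and the product of its marginals. This remains the usual argument; see \cite[Lemma 1]{KC} for a recent vector version. More general frameworks rest on convex analysis \cite{LN} or on Young's inequality in Orlicz spaces \cite{CR}.

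The simplest earlier proof we know, and the closest to ours, is due to Hellstr\"om and Durisi \cite[Theorem 1 and Corollary 1]{HD}, who credit Catoni \cite{Catoni} for the approach. They bound an exponential moment under the product law, change measure to the joint law, apply Jensen's inequality, and take the exponent proportional to the bias. We borrow this choice of exponent, and replace the other three steps by one termwise inequality. Their change of measure is stated for mutually absolutely continuous laws. This excludes Carol and, when $m_0<m$, Dave, because some of their weights $w_i$ vanish. One can remove the restriction by a further step that confines the product law to the support of the density. The termwise inequality holds at $w_i=0$ and needs no such step.

The inequality $\log x\le x-1$ is the classical tool for showing that mutual information is nonnegative \cite{Gallager}. It also underlies the Donsker--Varadhan formula and the variational bound of Nguyen, Wainwright and Jordan \cite{NWJ}, whose relationship is explained in \cite[Section IV-B]{JHW}. We therefore claim no new principle for the upper bound, only a more direct derivation of it.

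For squared error, Rogers et al.\ \cite[Appendix C]{Rogers} sharpened the bound of \cite{RZ} to one with a free parameter. Proposition~\ref{prop:error} below is a closed form of that refinement. For the lower bound, the only earlier proof we know is the one in \cite{RZ}. It combines concentration of Gaussian maxima, a division of the indices into two classes, Mills' ratio and several numerical estimates. Shi and Barber \cite{SB} study confidence intervals in the same model, using a different measure of the number of plausible winners.

\section{Bounding Bias One Term at a Time}\label{sec:bounds}

\textbf{The upper bound on bias.} The following is the main theorem of \cite{RZ}, where it is also Proposition 1.

\begin{prop}[Russo and Zou]\label{prop:main}
Let every $\phi_i-\mu_i$ be $\sigma$-sub-Gaussian. Then every selection rule $T$ satisfies
\[
|\E[\phi_T-\mu_T]|\le\sigma\sqrt{2I(T;\phibf)}.
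\]
\end{prop}

To see the idea, let $X_i=(\phi_i-\mu_i)/\sigma$ and $b=\E[X_T]$. A rule with bias $b$ favors indices whose noise has the sign of $b$, so a natural guess at its weights $w_i$ is
\[
q_i=p_i\,e^{bX_i-b^2/2}.
\]
The quantity $b^2/2-I(T;\phibf)$, which we want to be at most zero, is exactly $\E\sum_i w_i\log(q_i/w_i)$. The $i$th term is at most $q_i-w_i$, and the sub-Gaussian hypothesis says precisely that this has mean at most zero.

\textbf{Example: no signal.} Suppose all the treatments have the same effect, so that $p_i=1/m$. Dave's weights equal $1/m_0$ on his shortlist and vanish elsewhere. By \eqref{eq:I} his information usage is $\log(m/m_0)$, and his bias is at most $\sqrt{2\log(m/m_0)}$, as in \cite{RZ}. Carol is the case $m_0=1$.

\textbf{The upper bound on other errors.} The only property of the guess that the inequalities use is $\E[q_i]\le p_i$. A guess that is quadratic in the exponent controls the size of the error.

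\begin{prop}\label{prop:error}
Under the hypothesis of Proposition~\ref{prop:main},
\[
\sqrt{\E[(\phi_T-\mu_T)^2]}\le\sigma+\sigma\sqrt{2I(T;\phibf)}.
\]
\end{prop}

This contains both parts of \cite[Proposition 2]{RZ}. The left side dominates $\E|\phi_T-\mu_T|$, so their constant $c_1<36$ can be taken to be $1$. Since $(1+y)^2\le1.25+5y^2$, it also gives their bound $1.25\sigma^2+10\sigma^2I(T;\phibf)$ on squared error.

\textbf{The matching lower bound.} Carol's selection is a function of $\phibf$, so her information usage is $H(T)$. For her, Proposition~\ref{prop:error} is sharp up to an additive constant, whatever the true effects are.

\begin{prop}\label{prop:lower}
Let $\phi_i\sim\N(\mu_i,1)$ be independent, with arbitrary means, and let $T=\arg\max_i\phi_i$. Then
\[
\sqrt{2H(T)}-3\le\sqrt{\E[(\phi_T-\mu_T)^2]}\le\sqrt{2H(T)}+1.
\]
\end{prop}

This strengthens \cite[Proposition 3]{RZ}, which places the squared error between $H(T)/8-c_2$ and $10H(T)+1.5$ with $c_2<2.5$. In particular, the squared error is asymptotic to $2H(T)$ as $H(T)\to\infty$.

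The proof starts from the fact that index $i$ wins whenever it alone exceeds a threshold $t$. This bounds $p_i$ from below for all $i$ and $t$ at once, so we may substitute the winner for $i$ and the winning value for $t$. The competitors then enter only through the distribution function of the maximum, evaluated at the maximum, and that is a uniform random variable.

\section{Discussion}
The three basic results on information usage come from two elementary observations. A logarithm lies below its tangent, which gives the upper bounds. An estimate that alone clears a threshold is the largest, which gives the lower bound. For the main theorem the earlier proofs were already short, and the saving is that no intermediate result or second probability law is needed. For the lower bound the saving is larger, and the argument also identifies the leading constant.

That argument uses independence of the estimates. It would be interesting to know which forms of dependence allow a comparable threshold bound.

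\appendices

\section{Overview of the Appendix}
Appendix~\ref{app:upper} proves Proposition~\ref{prop:main}, and then changes the choice of $q_i$ to treat unequal variances and Proposition~\ref{prop:error}. Appendix~\ref{app:lower} proves Proposition~\ref{prop:lower}. None of the proofs relies on a cited result. We assume $\sigma>0$; the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Throughout, $X_i=(\phi_i-\mu_i)/\sigma$.

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Bias: Proof of Proposition~\ref{prop:main}}

\begin{proof}
Let $b=\E[X_T]$ and $q_i=p_ie^{bX_i-b^2/2}$. The sub-Gaussian hypothesis gives $\E[q_i]\le p_i=\E[w_i]$. Since $\E[bX_T-b^2/2]=b^2/2$, equations \eqref{eq:I} and \eqref{eq:avg} and the inequality $\log x\le x-1$ give
\begin{equation}\label{eq:main}
\begin{split}
\frac{b^2}{2}-I(T;\phibf)&=\E\sum_i w_i\log\frac{q_i}{w_i}\\
&\le\E\sum_i(q_i-w_i)\le0.
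\end{split}
\end{equation}
(Where $w_i=0$, the termwise inequality reads $0\le q_i$.) Hence $|b|\le\sqrt{2I(T;\phibf)}$.
\end{proof}

\noindent\textbf{Remark.} \emph{The same display proves the extension to unequal variances in \cite{RZ}. Suppose $\phi_i-\mu_i$ is $\sigma_i$-sub-Gaussian with $\sigma_i>0$. Put $B=\E[\phi_T-\mu_T]$, $v=\E[\sigma_T^2]$, $\lambda=B/v$, and
\[
q_i=p_i\,e^{\lambda(\phi_i-\mu_i)-\lambda^2\sigma_i^2/2}.
\]
Again $\E[q_i]\le p_i$, and the left side of \eqref{eq:main} becomes $B^2/(2v)-I(T;\phibf)$. Thus $|B|\le\sqrt{2vI(T;\phibf)}$.}

\subsection{Other Errors: Proof of Proposition~\ref{prop:error}}

\begin{proof}
Let $\rho=\sqrt{\E[X_T^2]}$. We may assume $\rho>1$. Put $a=1-\rho^{-2}\in(0,1)$ and
\[
q_i=p_i\,\rho^{-1}e^{aX_i^2/2}.
\]
We check that $\E[q_i]\le p_i$ by the standard Gaussian linearization (see \cite[Theorem 2.6]{Wainwright}). If $Z\sim\N(0,1)$ is independent of $X_i$, then conditioning first on $X_i$ and then on $Z$ gives
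\[
\E[e^{aX_i^2/2}]=\E[e^{\sqrt a ZX_i}]\le\E[e^{aZ^2/2}]=\frac1{\sqrt{1-a}}=\rho.
\]
With these $q_i$, the left side of \eqref{eq:main} becomes $a\rho^2/2-\log\rho-I(T;\phibf)$. Using $\log\rho\le\rho-1$, we conclude that
\[
I(T;\phibf)\ge\frac{\rho^2-1}{2}-\log\rho\ge\frac{(\rho-1)^2}{2}.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{The Entropy of the Winner}
The main step does not use normality.

\begin{lem}\label{lem:winner}
Let $\phi_1,\dots,\phi_m$ be independent with continuous distribution functions $F_1,\dots,F_m$, and let $T=\arg\max_i\phi_i$. Then
\[
H(T)\le1+\E\left[\log\frac{1}{1-F_T(\phi_T)}\right].
\]
\end{lem}

\begin{proof}
Ties have probability zero, and the maximum $\phi_T$ has the continuous distribution function $F=\prod_{j=1}^mF_j$. If $\phi_i$ alone exceeds $t$, then $T=i$. Hence for every index $i$ and every real $t$,
\[
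p_i\ge(1-F_i(t))\prod_{j\ne i}F_j(t)\ge(1-F_i(t))\,F(t).
\]
This is a deterministic inequality, valid for all $(i,t)$, so it holds at $(T,\phi_T)$:
\[
\log\frac1{p_T}\le\log\frac1{1-F_T(\phi_T)}+\log\frac1{F(\phi_T)}.
\]
All three terms are nonnegative. The left side has mean $H(T)$. The last term has mean $\int_0^1\log(1/u)\,du=1$, because $F(\phi_T)$ is uniform on $[0,1]$.
\end{proof}

\subsection{Gaussian Estimates: Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Here $\sigma=1$. Let $\rho=\sqrt{\E[X_T^2]}$. The upper bound is Proposition~\ref{prop:error} with $I(T;\phibf)=H(T)$.

For the lower bound, let $Z\sim\N(0,1)$. Integrating its density over $[x,x+1]$ shows that, for every real $x$,
\[
\Prob(Z>x)\ge\frac1{\sqrt{2\pi}}\,e^{-(|x|+1)^2/2}.
\]
The quantity $1-F_T(\phi_T)$ is the left side evaluated at $x=X_T$. Lemma~\ref{lem:winner}, together with $\log(2\pi)<2$ and $\E|X_T|\le\rho$, now gives
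\begin{align*}
2H(T)&\le2+\log(2\pi)+\E[(|X_T|+1)^2]\\
&\le4+(\rho+1)^2\le(\rho+3)^2.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Remark.} \emph{To recover the constants of \cite[Proposition 3]{RZ}, note that $2H(T)\le(\rho+3)^2\le2\rho^2+18$. Therefore $\rho^2\ge\rho^2/8\ge H(T)/8-9/8$. The bound $\rho^2\le10H(T)+1.25$ was noted after Proposition~\ref{prop:error}.}

\end{document}
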